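# LAGRANGE MULTIPLIERS AND THE SQP METHOD FOR ELLIPTIC BOUNDARY CONTROL PROBLEMS WITH MIXED CONSTRAINTS OF FOLD TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear elliptic Neumann control problems with smooth data are studied. The mixed boundary constraints may have folds, where the first derivative with respect to the control vanishes and the second is positive. Lagrange multipliers in $L^1$ are shown to exist in every dimension, provided that a linearized Slater condition holds and simultaneously active constraints are equi-directed. In two dimensions, local quadratic convergence of the SQP method at all global minimizers is proved for an open and dense set of small continuous perturbations of the cost. This requires a single constraint, strong convexity in the control, bounded admissible controls, and minimizers at which the constraint is not active everywhere. In three dimensions, a convex example is given in which, for all such perturbations, no multiplier lies in any $L^q$ with $q>1$ and the SQP step admits no superlinear estimate in $L^\infty$.

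## 1. INTRODUCTION

The subject of this paper is the problem

$$\text{Minimize } J(y,u):=\int_\Omega\phi(\xi,y)\,d\xi+\int_\Gamma\psi(\xi,y,u)\,ds \tag{P}$$

over $u\in L^\infty(\Gamma)$, where $\Omega\subset\mathbb R^N$, the state solves

$$Ay+d(\xi,y)=f\ \text{ in }\Omega,\qquad \partial_ny+b(\xi,y)=u\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$

and the mixed constraints are

$$g_i(\xi,y(\xi),u(\xi))\le0\quad\text{a.e. on }\Gamma,\quad i=1,\dots,s. \tag{1.2}$$

Griesse, Metla and Rösch [13] obtained bounded multipliers and local quadratic convergence of the sequential quadratic programming (SQP) method for (P). One of their hypotheses is $g_{i,u}\ge m>0$, which allows each constraint to be solved for $u$. It excludes constraints as simple as $y^2+u^2\le1$. Indeed, if one smooth inequality describes a nonempty compact region of the $(y,u)$-plane, then $g=g_u=0$ where $y$ is extremal. Such points are called *phase points*. Near them the mixed constraint implies a pure state constraint, so one expects measures as multipliers.

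We determine what remains of the theory when the phase points are folds, i.e., $g_{i,uu}>0$ there. All data are assumed smooth, and Section 2 contains the setting. There are three results.

- **Multipliers are still functions (Section 3, Theorem 3.4).** Suppose that simultaneously active constraints are equi-directed. Then in every dimension, each local minimizer satisfying a linearized Slater condition has multipliers in $L^1(\Gamma)$. Nothing is assumed about the set on which it meets the folds.
- **For $N=2$, quadratic convergence is generic (Section 4, Theorem 4.8).** Let $s=1$, let $g$ and $\psi$ be strongly convex in $u$, and let the admissible controls be bounded. Suppose that the global minimizers satisfy the Slater condition and are not active everywhere. Then, for an open and dense set of small perturbations of the cost, all global minimizers avoid the folds and SQP converges to them locally quadratically. No second-order sufficient condition is assumed. The perturbations are measured in the supremum norm.
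- **For $N=3$, it is not (Section 5, Theorem 5.1).** There is a convex problem, satisfying the other hypotheses of Theorem 4.8, whose solution meets a fold for all small perturbations. It has no multiplier in any $L^q(\Gamma)$ with $q>1$, and the SQP step satisfies no superlinear estimate in $L^\infty$. In particular, the exponent in Theorem 3.4 is optimal.

We now compare these results with earlier work. For regular mixed constraints, the passage from $L^\infty(\Gamma)^*$ to $L^1(\Gamma)$ rests on the Yosida–Hewitt theorem [20], see Dmitruk [10] and Rösch and Tröltzsch [17]. Later results for partial differential equations, such as [9, 15], also concern constraints which can be solved for the control. Phase points have been studied for ordinary differential equations since the work of Dubovitskii and Milyutin. The necessary conditions of Dmitruk and Osmolovskii [11] contain a measure carried by the phase points. Becerril and Cortez [5] give conditions under which the finitely additive part of a multiplier vanishes, and they identify the role of the integrability of $|g_u|^{-1}$ at a nonregular instant. We are not aware of a result like Theorem 3.4 for partial differential equations. The theorem depends on the control acting on the boundary, and it is false for distributed control (Remark 5.3).

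The analysis of SQP through strong regularity goes back to Robinson [16] and Alt [2]. Casas and Mateos [8] treat control bounds under no-gap second-order conditions and strict complementarity. Our contribution in Section 4 is to show that strong regularity holds generically although the constraint is not regular.

All three results come from one observation. Near a fold, the gap $z\ge0$ between the state and its implicit bound has Neumann data which are smooth up to an error $O(\sqrt z)$. This relation is critical under scaling. We show that, at each scale around a zero, $z$ is close to a quadratic form whose size changes slowly with the scale. If the form is large, the zero set is thin. This gives cut-off functions which remove the singular part of the multiplier. Tracking quadratic polynomials across scales, and using the thinness forced by a large polynomial, are ideas from free boundary theory, see [3, 4].

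## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary. We write $x=(y,u)$ and usually omit the argument $\xi$. A triple $(\xi,y,u)\in\Gamma\times\mathbb R^2$ is *feasible* if all $g_i\le0$ there.

**Assumption.**

**(A1)** *$Ay=-\operatorname{div}(A_0\nabla y)+cy$ has coefficients in $C^\infty(\overline\Omega)$, with $A_0$ symmetric and uniformly positive definite, $c\ge0$ and $c\not\equiv0$. Its bilinear form is $a[\cdot,\cdot]$ and its co-normal derivative is $\partial_n$.*

**(A2)** *The functions $f,d,b,\phi,\psi,g_i$ are $C^\infty$ in all arguments, up to the boundary, and $d_y,b_y\ge0$.*

**(A3)** *$g_{i,uu}>0$ wherever $g_{i,u}=0$.*

**(A4)** *If $g_i=g_j=0$ at a feasible triple and $i\ne j$, then $g_{i,u}\,g_{j,u}>0$ there.*

Both (A3) and (A4) follow from the condition $g_{i,u}\ge m$ of [13]. They also hold for any single constraint with $g_{uu}>0$. On the other hand, we require more smoothness than [13].

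For every $u\in L^\infty(\Gamma)$, equation (1.1) has a unique solution. It is bounded in $W^{1,q}(\Omega)$ for each $q<\infty$ in terms of $\|u\|_\infty$, cf. [7, 13]. A pair satisfying (1.1) and (1.2) is *admissible*.

Let $\Lambda$ be the Dirichlet-to-Neumann map of $A$, and let $S=\Lambda^{-1}$. These are self-adjoint classical pseudodifferential operators on $\Gamma$ of orders $1$ and $-1$, see [19, Chapter 7]. We identify a coordinate patch of $\Gamma$ with the unit ball $B=B_1\subset\mathbb R^{N-1}$. The kernel $G$ of $S$ satisfies

$$|\nabla_\xi^kG(\xi,\zeta)|\le C|\xi-\zeta|^{2-N-k}\quad(k=1,2,3),\qquad \int_{B_{2r}(\xi)}|G(\xi+h,\zeta)-G(\xi,\zeta)|\,d\zeta\le Cr\quad(|h|\le r). \tag{2.1}$$

The second bound follows from $|G|\le C|\xi-\zeta|^{2-N}$ if $N\ge3$. If $N=2$, it holds because $G$ is a smooth multiple of $\log|\xi-\zeta|$ plus a bounded function.

For smooth $\eta$ and small $r$ we also have

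$$|\Lambda\eta(\xi)|\le C\Big(|\eta(\xi)|+\sup_{B_r(\xi)}\big(|\nabla\eta|+r|\nabla^2\eta|\big)+\int_{\Gamma\setminus B_r(\xi)}\frac{|\eta(\zeta)-\eta(\xi)|}{|\zeta-\xi|^{N}}\,d\zeta\Big). \tag{2.2}$$

To see this, split $\eta-\eta(\xi)$ with a cut-off function for $B_r(\xi)$. Apply $\|\Lambda\varphi\|_\infty\le C\|\varphi\|_\infty^{1/2}\|\varphi\|_{C^2}^{1/2}$ to the inner part, and the kernel bound $C|\xi-\zeta|^{-N}$ of $\Lambda$ to the outer part.

**Definition 2.1.** *A feasible triple is a **phase point** if $g_i=g_{i,u}=0$ there for some $i$. The **contact set** $\Gamma_0$ of an admissible pair $(y,u)$ consists of all $\xi$ such that $(\xi,y(\xi),u_0)$ is a phase point for some $u_0\in\mathbb R$.*

By (A3), a critical point of $g_i(\xi,y,\cdot)$ is its only critical point and its strict global minimizer. For $\xi\in\Gamma_0$, the number $u_0$ is therefore the only feasible control value. Every essential cluster value of $u$ at $\xi$ is feasible, so $u_0$ is the essential limit of $u$ at $\xi$. In particular $|u_0|\le\|u\|_\infty$, which shows that $\Gamma_0$ is compact.

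**Lemma 2.2.** *Assume (A1)–(A4). Let $(y,u)$ be admissible and $\xi_0\in\Gamma_0$. Let $g_i$ be the constraint which is active at the corresponding phase point, and suppose that $g_{i,y}\neq0$ there. Then there is a coordinate ball $B$ centered at $\xi_0$ on which the other constraints are uniformly inactive, and there are smooth functions $y_c,u_c$ on $\overline B$ with*

$$g_i(y_c,u_c)=g_{i,u}(y_c,u_c)=0,\qquad g_{i,y}(y_c,u_c)\ne0.$$

*The gap $z=|y-y_c|$ satisfies $\Gamma_0\cap B=\{z=0\}$ and*

$$|u-u_c|+|g_{i,u}(y,u)|\le C\sqrt z\quad\text{a.e. on }B. \tag{2.3}$$

*Moreover,*

$$z=H+\int_BG(\cdot,\zeta)e(\zeta)\,d\zeta\ \text{ on }B_{3/4},\qquad H\in C^{2,1/2}(\overline B_{3/4}),\qquad |e|\le C_0\sqrt z\ \text{ a.e. on }B. \tag{2.4}$$

*Proof.* The other constraints are inactive at the phase point by (A4). The Jacobian of $(g_i,g_{i,u})$ with respect to $(y,u)$ equals $g_{i,y}g_{i,uu}\ne0$ there. The implicit function theorem gives $(y_c,u_c)$ and the description of $\Gamma_0\cap B$.

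Since $u$ has the essential limit $u_c(\xi_0)$ at $\xi_0$, Taylor's formula gives

$$0\ge g_i(y,u)=k_1(y-y_c)+k_2(u-u_c)^2$$

on a small ball. Here $k_1$ is bounded and of one strict sign, and $k_2$ has a positive lower bound. Hence $z=\pm(y-y_c)$ with a fixed sign, and (2.3) follows.

With the same sign, put $e=\pm(u-u_c-b(y)+b(y_c))$. Let $A\tilde y=0$ and $\partial_n\tilde y=\chi_Be$. Then $A(\pm y-\tilde y)\in C^{0,1/2}(\overline\Omega)$, and the co-normal derivative of $\pm y-\tilde y$ is smooth on $B$. Local Schauder estimates give (2.4). ∎

**Lemma 2.3.** *Let $G$ be any kernel satisfying (2.1), and let a bounded continuous function $z\ge0$ on $B$ satisfy (2.4). Let $D\ge1$ bound both $\sup\sqrt z$ and the Hölder seminorm of $\nabla^2H$. For a zero $\xi\in B_{1/4}$ of $z$ and $0<r\le1/4$, define*

$$M(\xi,r)=\nabla^2H(\xi)+\int_{B\setminus B_r(\xi)}\nabla_\xi^2G(\xi,\zeta)e(\zeta)\,d\zeta,\qquad \kappa(\xi,r)=\big(D^2+|M(\xi,r)|\big)^{1/2},$$

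*where $|\cdot|$ is the operator norm. Then*

$$\big|z(\xi+h)-\tfrac12h^\top M(\xi,r)h\big|\le C\kappa(\xi,r)\,r^2\quad\text{for }|h|\le r, \tag{2.5}$$

$$|\kappa(\xi,r)-\kappa(\xi,r')|\le C|\log(r/r')|. \tag{2.6}$$

*The constant $C$ depends only on $N$, $C_0$ and the constant in (2.1).*

*Proof.* Put $\lambda(t,r)=\max\{t/r,r/t\}^{3/4}$ and

$$\omega(t)=t^{-1}\sup_{B\cap B_t(\xi)}\sqrt z,\qquad \bar\omega(r)=D+\sup_{t>0}\frac{\omega(t)}{\lambda(t,r)}.$$

As $e$ is bounded, (2.1) gives $z(\xi+h)=O(|h|\log(1/|h|))$. Thus $\bar\omega(r)$ is finite and is $O(r^{-3/4})$ as $r\to0$. With $t=|\zeta-\xi|$, we have

$$|e(\zeta)|\le C_0\,t\,\omega(t)\le C_0\,t\,\lambda(t,r)\,\bar\omega(r). \tag{2.7}$$

Hence $\ell=\nabla H(\xi)+\int_B\nabla_\xi G(\xi,\zeta)e(\zeta)\,d\zeta$ converges absolutely, and for $t\le1/4$,

$$|M(\xi,t)-M(\xi,r)|\le C\Big|\int_r^t\omega(t')\frac{dt'}{t'}\Big|\le C\lambda(t,r)\,\bar\omega(r). \tag{2.8}$$

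We claim that

$$\big|z(\xi+h)-\ell\cdot h-\tfrac12h^\top M(\xi,r)h\big|\le C\bar\omega(r)\,r^2\quad\text{for }|h|\le r. \tag{2.9}$$

The Taylor remainder of $H$ is at most $Dr^2$. On $B_{2r}(\xi)$, we have $|e|\le C\bar\omega(r)r^{3/4}t^{1/4}$. By (2.1), each of the integrals

$$\int_{B_{2r}(\xi)}|G(\xi+h,\cdot)-G(\xi,\cdot)||e|,\qquad r\int_{B_{2r}(\xi)}|\nabla_\xi G||e|,\qquad r^2\int_{B_{2r}(\xi)\setminus B_r(\xi)}|\nabla^2_\xi G||e|$$

is therefore at most $C\bar\omega(r)r^2$. Outside $B_{2r}(\xi)$, the Taylor remainder of $G$ contributes at most

$$Cr^3\bar\omega(r)\int_{2r}^\infty t^{-2}(t/r)^{3/4}\,dt\le C\bar\omega(r)r^2.$$

This proves (2.9). Letting $r\to0$ shows that $\ell$ is the gradient of $z$ at its minimum point $\xi$. So $\ell=0$.

For $t\le1/4$, (2.8) and (2.9) now give

$$\omega(t)^2\le|M(\xi,t)|+C\bar\omega(t)\le|M(\xi,r)|+C\lambda(t,r)\bar\omega(r).$$

For $t>1/4$ we have $\omega(t)\le4D$. It follows that $\bar\omega(r)^2\le C(\kappa(\xi,r)^2+\bar\omega(r))$, and so $\bar\omega(r)\le C\kappa(\xi,r)$. Now (2.9) becomes (2.5). By (2.8), $|r\,\partial_rM|\le C\kappa$ almost everywhere, which gives (2.6). ∎

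Note that the quadratic form in (2.5) can be of size $\kappa^2r^2$, while the error is only of size $\kappa r^2$. We record the consequence

$$\sqrt{z(\xi+h)}\le C\kappa(\xi,|h|)\,|h|,\qquad \kappa(\xi,r)\le C_1\log(1/r), \tag{2.10}$$

where $C_1$ may depend on $H$ and $D$, but not on the zero $\xi$.

## 3. NECESSARY OPTIMALITY CONDITIONS

Let $x^*=(y^*,u^*)$ be a local minimizer of (P) in the sense of $L^\infty$. Functions written without arguments are evaluated at $x^*$.

**Assumption.**

**(A5)** *There are $\tau>0$ and $\hat u\in L^\infty(\Gamma)$ such that $g_i+g_{i,y}\hat y+g_{i,u}\hat u\le-\tau$ a.e. on $\Gamma$ for all $i$, where*

$$A\hat y+d_y\hat y=0\ \text{ in }\Omega,\qquad\partial_n\hat y+b_y\hat y=\hat u\ \text{ on }\Gamma. \tag{3.1}$$

Taking essential limits at a point of $\Gamma_0$, we find

$$|g_{i,y}|\ge\tau/\|\hat y\|_\infty \tag{3.2}$$

at the corresponding phase point. Thus Lemma 2.2 applies at every point of $\Gamma_0$. Our starting point is the usual multiplier rule, see [1, 7] and [13, Lemma 3.2]. It makes no use of the sign of $g_{i,u}$.

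**Lemma 3.1.** *Under (A1), (A2) and (A5), there are nonnegative $\mu_i\in L^\infty(\Gamma)^*$ and $p\in W^{1,q}(\Omega)$, $q<N/(N-1)$, such that $\langle\mu_i,g_i\rangle=0$ and*

$$a[v,p]+(d_yp+\phi_y,v)_\Omega+(b_yp+\psi_y,v)_\Gamma+\sum_i\langle\mu_i,g_{i,y}v\rangle=0\quad\text{for all }v\in C^\infty(\overline\Omega), \tag{3.3}$$

$$(\psi_u-p,h)_\Gamma+\sum_i\langle\mu_i,g_{i,u}h\rangle=0\quad\text{for all }h\in L^\infty(\Gamma). \tag{3.4}$$

By [20, Theorems 1.22–1.24], we can write $\mu_i=\mu_{i,c}+\mu_{i,p}$ with nonnegative parts. Here $\mu_{i,c}\in L^1(\Gamma)$, and there are sets $E_k$ with $|E_k|\to0$ on each of which all $\mu_{i,p}$ are concentrated. The next lemma is a local form of the argument in [10, 17, 13].

**Lemma 3.2.** *Under (A1)–(A5), we have $\mu_{i,c}\,g_i=0$ and*

$$\psi_u-p+\sum_ig_{i,u}\mu_{i,c}=0\quad\text{a.e. on }\Gamma. \tag{3.5}$$

*For every compact $Q\subset\Gamma\setminus\Gamma_0$, we have $\langle\mu_{i,p},\chi_Q\rangle=0$ and $\mu_{i,c}\le C_Q(1+|p|)$ a.e. on $Q$.*

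*Proof.* Complementarity holds for both parts of $\mu_i$ because they are nonnegative. Insert $h\chi_{E_k}$ into (3.4) and let $k\to\infty$. This gives $\sum_i\langle\mu_{i,p},g_{i,u}h\rangle=0$ for all $h\in L^\infty(\Gamma)$, and hence (3.5).

Let $j(\xi)$ be the first index attaining $\max_ig_i$. Choose a measurable $\varsigma(\xi)\in\{\pm1\}$ with $\varsigma g_{j,u}\ge0$. There is $\epsilon>0$ such that, a.e. on $Q$,

$$g_i\ge-\epsilon\quad\Longrightarrow\quad\varsigma g_{i,u}\ge\epsilon.$$

Otherwise a sequence of violating triples would converge to a phase point over $Q$, or to a triple contradicting (A4). Since $\mu_{i,p}$ is concentrated on $\{g_i\ge-\epsilon\}$, the choice $h=\varsigma\chi_Q$ gives $\langle\mu_{i,p},\chi_Q\rangle=0$. Multiplying (3.5) by $\varsigma$ gives the bound. ∎

Lemmas 3.1 and 3.2 remain valid if a term $\beta(\xi)u$ with $\beta\in L^\infty(\Gamma)$ is added to $\psi$.

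It remains to deal with $\Gamma_0$, which is an unknown compact set. The following lemma is the central step. Its proof is given in the appendix.

**Lemma 3.3.** *In the situation of Lemma 2.2, let $K\subset\Gamma_0\cap B_{1/8}$ be compact with $|K|=0$. Then there are $\eta_k\in C_c^\infty(B_{1/4})$ with $0\le\eta_k\le1$ and $\eta_k=1$ on $K$, whose supports shrink to $K$, such that*

$$\Lambda\eta_k\to0\ \text{ locally uniformly on }\Gamma\setminus K,\qquad\sup_k\,\sup_B\sqrt z\,|\Lambda\eta_k|<\infty.$$

**Theorem 3.4.** *Suppose that (A1)–(A5) hold, and let $p$ be any adjoint state from Lemma 3.1. Then there are functions $\mu_i\in L^1(\Gamma)$ such that*

$$Ap+d_yp=-\phi_y\ \text{ in }\Omega,\qquad\partial_np+b_yp=-\psi_y-\sum_ig_{i,y}\mu_i\ \text{ on }\Gamma, \tag{3.6a}$$

$$\psi_u-p+\sum_ig_{i,u}\mu_i=0\quad\text{a.e. on }\Gamma, \tag{3.6b}$$

$$0\le\mu_i\perp g_i\le0\quad\text{a.e. on }\Gamma,\quad i=1,\dots,s. \tag{3.6c}$$

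*Proof.* Let $\sigma_i$ be the Radon measure obtained by restricting $\mu_{i,p}$ to $C(\Gamma)$. By Lemma 3.2, $\mu_{i,p}$ is concentrated on every neighborhood of $\Gamma_0$, and $\sigma_i$ is supported in $\Gamma_0$.

Fix a ball $B$ and the corresponding index $i$ from Lemma 2.2. The multipliers with $j\ne i$ vanish on $B$. By (2.3), the difference $g_{i,y}-g_{i,y}(y_c,u_c)$ tends to zero uniformly with the distance to $\Gamma_0$. Therefore

$$\sum_j\langle\mu_{j,p},g_{j,y}v\rangle=\int g_{i,y}(y_c,u_c)\,v\,d\sigma_i\quad\text{for }v\in C_c(B). \tag{3.7}$$

Take $K$ and $\eta_k$ as in Lemma 3.3, and let $v_k$ solve $Av_k=0$ with $v_k|_\Gamma=\eta_k$. Then $0\le v_k\le1$, and $v_k\to0$ pointwise in $\Omega$ and on $\Gamma\setminus K$. Green's formula gives $a[v_k,p]=(p,\Lambda\eta_k)_\Gamma$. From (3.3), (3.7) and dominated convergence we obtain

$$\int_Kg_{i,y}(y_c,u_c)\,d\sigma_i=-\lim_{k\to\infty}(p,\Lambda\eta_k)_\Gamma. \tag{3.8}$$

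Choose $p_c\in C^\infty(\Gamma)$ equal to $\psi_u(y_c,u_c)$ on $B_{1/2}$. Then $(p_c,\Lambda\eta_k)_\Gamma=(\Lambda p_c,\eta_k)_\Gamma\to0$. By (3.5) and (2.3),

$$|p-p_c|\le C\sqrt z\,(1+\mu_{i,c})\quad\text{a.e. on }B_{1/2}.$$

By Lemma 3.3, the functions $(p-p_c)\Lambda\eta_k$ thus have the integrable majorant $C(1+\mu_{i,c})$ on $B_{1/2}$, and they tend to zero almost everywhere. Outside $B_{1/2}$, $\Lambda\eta_k\to0$ uniformly. So the limit in (3.8) is zero.

Since $g_{i,y}(y_c,u_c)$ has one strict sign, we conclude that $\sigma_i(K)=0$. Finitely many balls $B_{1/8}$ cover $\Gamma_0$. By inner regularity, every $\sigma_i$ is absolutely continuous, with a density $\sigma_i'\in L^1(\Gamma)$.

Almost everywhere on $\Gamma_0\cap B$ we have $x^*=(y_c,u_c)$, and hence $g_i=g_{i,u}=0$. By Lemma 3.2, the functions $\mu_{i,c}+\sigma_i'$ therefore satisfy (3.6b) and (3.6c). They satisfy (3.6a) by (3.3), (3.7) and a partition of unity. ∎

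## 4. CONVERGENCE ANALYSIS

Throughout this section, $N=2$, $s=1$ and $g=g_1$, and "minimizer" means global minimizer. We assume (A1), (A2) and the following.

**Assumption.**

**(A6)** *$\psi_{uu}\ge m$ and $g_{uu}\ge m$ for some $m>0$. The set of admissible controls is nonempty and bounded in $L^\infty(\Gamma)$.*

**(A7)** *Every minimizer of (P) satisfies (A5) and has $g<0$ on a set of positive measure.*

Note that (A6) implies (A3), and (A4) is void. For $\vartheta=(\nu,\beta)\in\mathbb R\times L^\infty(\Gamma)$ with $|\nu|\le m/2$, let $(\mathrm P_\vartheta)$ be problem (P) with the cost

$$J_\vartheta(y,u)=J(y,u)+\int_\Gamma\Big(\frac\nu2u^2+\beta u\Big)ds.$$

For a tracking functional, this amounts to changing the Tikhonov parameter and the desired control. We set $\|\vartheta\|=|\nu|+\|\beta\|_\infty$. With $w=(y,u,p,\mu)$, the Lagrangian is

$$\mathcal L(w)=J_\vartheta(y,u)+a[y,p]+(d(y)-f,p)_\Omega+(b(y)-u,p)_\Gamma+(g(y,u),\mu)_\Gamma.$$

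The SQP method obtains $w^{k+1}$ by solving the optimality system of

$$\text{Minimize }\ J_\vartheta'(x^k)(x-x^k)+\tfrac12\mathcal L_{xx}(w^k)(x-x^k,x-x^k) \tag{QP$_k$}$$

subject to the linearizations of (1.1) and (1.2) at $x^k$. As in [13], fix $\bar p\in(2,\infty)$ and put

$$W=\big[W^{1,\bar p}(\Omega)\times L^\infty(\Gamma)\big]^2,\qquad Z=\big[W^{1,\bar p'}(\Omega)^*\times L^\infty(\Gamma)\big]^2.$$

The system (1.1), (3.6) for $(\mathrm P_\vartheta)$ is a generalized equation

$$0\in F(w)+\mathcal N(w). \tag{4.1}$$

The smooth map $F:W\to Z$ consists of the three equations and the component $-g$. The map $\mathcal N$ adds the pointwise normal cone to $\{\mu\ge0\}$ in that component. The SQP method is Newton's method for (4.1).

**Definition 4.1** (see [16]). *Equation (4.1) is **strongly regular** at a solution $w^*$ if, for small $\delta\in Z$, the inclusion*

$$\delta\in F(w^*)+F'(w^*)(w-w^*)+\mathcal N(w) \tag{4.2}$$

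*has exactly one solution in a fixed neighborhood of $w^*$, and this solution is Lipschitz continuous in $\delta$.*

**Proposition 4.2.** *There are $\rho>0$ and an open and dense subset $\mathcal G$ of*

$$\mathcal U=\{\vartheta\in\mathbb R\times C(\Gamma):\|\vartheta\|<\rho\}$$

*such that, for $\vartheta\in\mathcal G$, every minimizer of $(\mathrm P_\vartheta)$ has an empty contact set and a unique multiplier. This multiplier is continuous, and (4.1) is strongly regular at the resulting point $w^*$.*

The proof is divided as follows.

- We bound the multipliers in $L^\infty(\Gamma)^*$, uniformly in $\vartheta$.
- We show that a small, rapidly oscillating perturbation empties the contact set. This is where $N=2$ is essential.
- We show that a second-order condition is stable, and that a further perturbation produces it.
- We deduce strong regularity.

Below, $\vartheta_j\to\vartheta$ *boundedly a.e.* means that $\nu_j\to\nu$, that $\beta_j\to\beta$ a.e., and that $\sup_j\|\beta_j\|_\infty<\infty$.

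**Lemma 4.3.** *(i) Minimizers of $(\mathrm P_\vartheta)$ exist. If $\vartheta_j\to\vartheta$ boundedly a.e. and $x_j$ minimizes $(\mathrm P_{\vartheta_j})$, then a subsequence converges in $C(\overline\Omega)\times L^2(\Gamma)$ to a minimizer of $(\mathrm P_\vartheta)$.*

*(ii) There are $\rho\in(0,m/2)$, $\tau>0$ and $C$ such that, for $\|\vartheta\|<\rho$, every minimizer of $(\mathrm P_\vartheta)$ satisfies (A5) with this $\tau$ and with $\|\hat u\|_\infty\le C$. Its multipliers have norm at most $C$ in $L^\infty(\Gamma)^*$, and $g<0$ on a set of positive measure.*

*Proof.* (i) Any sequence of admissible pairs has a subsequence with $u_j\rightharpoonup^*u$ and $y_j\to y$ uniformly. The limit is admissible because $g$ is convex in $u$. Strong convexity gives

$$J_\vartheta(x_j)\ge J_\vartheta(x)+\tfrac m4\|u_j-u\|_{L^2}^2+o(1).$$

Since $J_{\vartheta_j}\to J_\vartheta$ uniformly on the admissible set, both claims follow.

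(ii) By (i), it suffices to obtain uniform constants along a sequence of minimizers $x_j$ which converges to a minimizer $x$ of (P), with $\|\vartheta_j\|\to0$. Since $g(x_j)\to g(x)\ne0$ in $L^2(\Gamma)$, the last assertion holds for large $j$.

Let $(\hat y,\hat u)$ and $\tau_0$ be given by (A5) at $x$. For small fixed $t>0$, put $\hat u_j=u-u_j+t\hat u$. The corresponding states $\hat y_j$, linearized at $y_j$, converge uniformly to $t\hat y$. By (A6) and Young's inequality,

$$\begin{aligned}g(x_j)+g_x(x_j)\hat x_j&\le g(y_j,u+t\hat u)+g_y(y_j,u+t\hat u)\hat y_j-\tfrac m2\hat u_j^2+C|\hat u_j||\hat y_j|\\&\le-t\tau_0+Ct^2+o(1)\end{aligned}$$

uniformly on $\Gamma$. This gives (A5) with $\tau=t\tau_0/2$. Finally, every multiplier satisfies

$$\tau\|\mu_j\|\le-\langle\mu_j,g(x_j)+g_x(x_j)\hat x_j\rangle=J_{\vartheta_j}'(x_j)\hat x_j\le C.\qquad∎$$

We fix this $\rho$. Let $s_j\in C^\infty(\Gamma)$ satisfy $|s_j|\le1$, $s_j\rightharpoonup^*0$ and $s_j^2\rightharpoonup^*\frac12$. Sine waves of increasing frequency on each boundary curve will do.

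**Lemma 4.4.** *Let $(\nu,\beta)\in\mathcal U$ and $0<\epsilon<\rho-\|(\nu,\beta)\|$. For all large $j$, every minimizer for the parameter $(\nu,\beta+\epsilon s_j)$ has an empty contact set.*

*Proof.* Suppose that there are minimizers $x_j$ with contact points $\xi_j$ along a subsequence. We may assume that $u_j\rightharpoonup^*u$, that $y_j\to y$ uniformly with $(y,u)$ admissible, and that the corresponding phase points converge. Their limit is a phase point over a contact point $\xi_0$ of $(y,u)$. By (3.2) and Lemma 4.3, $g_y\ne0$ there.

Apply Lemma 2.2 and (2.10) to $(y,u)$, in coordinates with $\xi_0=0$. This gives

$$\varphi\sqrt{|y-y_c|}\le C\ \text{ on }(0,\tfrac14),\qquad\text{where }\varphi(\xi)=\frac1{\xi\log(1/\xi)}. \tag{4.3}$$

On $B$ we have $0\ge g(x_j)\ge\frac m2(u_j-u_c)^2-C|y_j-y_c|$. Hence $|u_j-u_c|+|g_u(x_j)|\le C\sqrt{|y_j-y_c|}$. Put $P=\psi_u(y_c,u_c)+\nu u_c+\beta$, and let $\mu_{j,c}$ be the integrable part of a multiplier of $x_j$. Then (3.5) gives

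$$|\epsilon s_j+P-p_j|\le C\sqrt{|y_j-y_c|}\,(1+\mu_{j,c})\quad\text{a.e. on }B. \tag{4.4}$$

By Lemma 4.3, $\mu_{j,c}$ is bounded in $L^1(\Gamma)$ and $p_j$ is bounded in $W^{1,3/2}(\Omega)$. The traces of $p_j$ are therefore precompact in $L^2(\Gamma)$.

Integrate $(\epsilon s_j+P-p_j)s_j\varphi$ over $(t,\frac14)$ and let $j\to\infty$. By (4.3) and (4.4),

$$\frac\epsilon2\int_t^{1/4}\varphi\,d\xi\le C$$

with $C$ independent of $t>0$. This is impossible, because $\varphi$ is not integrable at $0$. ∎

A minimizer is called *nondegenerate* if its contact set is empty and each of its multipliers satisfies

$$\mathcal L_{xx}(w)(\hat x,\hat x)>0\quad\text{for all }\hat x\ne0\text{ solving (3.1) with }\hat u\in L^2(\Gamma)\text{ and }\mu\,g_x\hat x=0. \tag{4.5}$$

Let $\mathcal G$ be the set of $\vartheta\in\mathcal U$ for which all minimizers are nondegenerate.

**Lemma 4.5.** *Let all parameters have norm less than $\rho$.*

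*(i) If a minimizer has an empty contact set, its multipliers are bounded functions. If in addition $\beta$ is continuous, then $u$ and $\mu$ are continuous.*

*(ii) Let $\vartheta_j\to\vartheta$ boundedly a.e. If all minimizers of $(\mathrm P_\vartheta)$ are nondegenerate, then so are all minimizers of $(\mathrm P_{\vartheta_j})$ for large $j$.*

*Proof.* (i) The contact set is empty exactly if, for some $\epsilon>0$,

$$\min_{v\in\mathbb R}g(\xi,y(\xi),v)\le-\epsilon\quad\text{on }\Gamma. \tag{4.6}$$

Strong convexity gives $g_u^2\ge2m(g+\epsilon)$. By Lemma 3.2, $\mu$ is a function with $\mu\le C(1+|p|)$. Since $p|_\Gamma\in L^2(\Gamma)$, we get $\mu\in L^2(\Gamma)$, then $p\in W^{1,4}(\Omega)$, and then $\mu\in L^\infty(\Gamma)$. The bounds depend only on $\epsilon$ and the constants of Lemma 4.3.

By (3.6b) and (3.6c), $(u(\xi),\mu(\xi))$ is the primal-dual solution of the scalar problem

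$$\min_v\ \psi(\xi,y,v)+\tfrac\nu2v^2+(\beta-p)v\quad\text{subject to}\quad g(\xi,y,v)\le0. \tag{4.7}$$

This problem is strongly convex and strictly feasible. Its primal-dual solution is unique and depends continuously on $(\xi,y,\beta-p,\nu)$. This proves (i).

(ii) Suppose that there are degenerate minimizers $x_j$ along a subsequence. By Lemma 4.3, we may assume that they converge to a minimizer $x$ of $(\mathrm P_\vartheta)$. Then (4.6) holds uniformly for large $j$, so (4.5) must fail for some $w_j$ and some $\hat x_j$ with $\|\hat u_j\|_{L^2}=1$.

By the proof of (i), we may assume that $p_j\to p$ uniformly. By (4.7), $(u_j,\mu_j)\to(u,\mu)$ boundedly a.e., and $\mu$ is a multiplier of $x$. We may also assume that $\hat u_j\rightharpoonup\hat u$, so that $\hat y_j\to\hat y$ uniformly. Then $\mu g_x\hat x=0$.

The coefficient of $\hat u_j^2$ in $\mathcal L_{xx}(w_j)$ is at least $m/2$ and converges boundedly a.e. All other terms converge. Lower semicontinuity gives $\mathcal L_{xx}(w)(\hat x,\hat x)\le0$, so $\hat x=0$ by (4.5). But then $\liminf\mathcal L_{xx}(w_j)(\hat x_j,\hat x_j)\ge m/2$, a contradiction. ∎

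The next lemma replaces the solvability condition in Assumption (A6) of [13].

**Lemma 4.6.** *Let $\vartheta\in\mathcal U$, and let $x^*$ be a minimizer with an empty contact set. For small $\sigma>0$, put $\Sigma=\{g(x^*)\ge-\sigma\}$. There is an isomorphism $T$ of $L^2(\Gamma)$ such that $T\hat u=g_x\hat x$ on $\Sigma$ for all solutions of (3.1). Each of $T$, $T^*$ and their inverses is the sum of an invertible multiplication operator and a compact operator from $L^2(\Gamma)$ to $L^\infty(\Gamma)$. The multiplier of $x^*$ is unique.*

*Proof.* By Lemmas 4.3 and 4.5, for small $\sigma$ there is an open arc $I$ disjoint from $\Sigma$, and $|g_u|$ is bounded away from zero on $\Sigma$. For $\lambda\in\mathbb C$, put

$$T_\lambda\hat u=\chi_\Sigma(g_u\hat u+g_y\hat y)+\chi_{\Gamma\setminus\Sigma}\hat u+\lambda\chi_I\hat y.$$

The map $\hat u\mapsto\hat y|_\Gamma$ is self-adjoint on $L^2(\Gamma)$ and compact into $C(\Gamma)$. So $T_\lambda$ is Fredholm of index zero.

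Let $\lambda=\mathrm i$ and $T_\lambda\hat u=0$. Since $\int_\Gamma\hat u\,\overline{\hat y}\,ds$ is real, $\hat y=0$ on $I$. Then $\hat u=0$ and $\partial_n\hat y=0$ on $I$ as well. Unique continuation from an open part of the boundary gives $\hat y=0$, and so $\hat u=0$.

By the analytic Fredholm theorem, $T=T_\lambda$ is invertible for some real $\lambda$. The operators $T$ and $T^*$ have the asserted form $t_0+\mathcal K$, with $t_0$ a multiplication operator. So do their inverses, because $(t_0+\mathcal K)^{-1}=t_0^{-1}-t_0^{-1}\mathcal K(t_0+\mathcal K)^{-1}$.

A multiplier vanishes outside $\Sigma$, so $-T^*\mu$ is the gradient of the reduced cost. This determines $\mu$. ∎

**Lemma 4.7.** *If $\vartheta\in\mathcal U$ has a minimizer $x^*$ with an empty contact set, then $\vartheta$ lies in the closure of $\mathcal G$.*

*Proof.* Let $\mathcal A=\{g(x^*)=0\}$. For small $\epsilon>0$, define

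$$\vartheta'=(\nu',\beta')=\big(\nu+2\epsilon,\ \beta-2\epsilon u^*-\epsilon^2T^*\chi_{\mathcal A}\big)\in\mathbb R\times L^\infty(\Gamma).$$

Up to a constant,

$$J_{\vartheta'}(x)=J_\vartheta(x)+\epsilon\|u-u^*\|_{L^2}^2-\epsilon^2\int_{\mathcal A}T(u-u^*)\,ds.$$

Admissible pairs are uniformly bounded and satisfy $\|y-y^*\|_\infty\le C\|u-u^*\|_{L^2}$. Taylor's formula, applied to (1.1) and to $g$, therefore gives

$$\int_{\mathcal A}T(u-u^*)\,ds\le\int_{\mathcal A}g(x)\,ds+C\|u-u^*\|_{L^2}^2\le C\|u-u^*\|_{L^2}^2.$$

For small $\epsilon$ it follows that

$$J_{\vartheta'}(x)\ge J_{\vartheta'}(x^*)+\tfrac\epsilon2\|u-u^*\|_{L^2}^2\quad\text{for all admissible }x. \tag{4.8}$$

So $x^*$ is the only minimizer of $(\mathrm P_{\vartheta'})$. Its unique multiplier is $\mu'=\mu+\epsilon^2\chi_{\mathcal A}$, which is positive exactly on $\mathcal A$.

To verify (4.5), consider the map

$$\Psi(u)=\chi_\Sigma\big(g(y(u),u)-g(x^*)\big)+\chi_{\Gamma\setminus\Sigma}T(u-u^*).$$

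It is a local diffeomorphism of $L^\infty(\Gamma)$, since $\Psi'(u^*)=T$. Let $v\in L^\infty(\Gamma)$ vanish on $\{g(x^*)\ge-\sigma'\}$ for some $\sigma'>0$. For small $|t|$, the control $\Psi^{-1}(tv)$ is admissible and has $g=0$ on $\mathcal A$. Along this curve, $J_{\vartheta'}$ coincides with its Lagrangian. Expanding (4.8) gives

$$\mathcal L_{xx}(w')(\hat x,\hat x)\ge\epsilon\|\hat u\|_{L^2}^2\quad\text{for }\hat u=T^{-1}v.$$

Such $v$ are dense in $\{v\in L^2(\Gamma):v=0\text{ on }\mathcal A\}$. Hence $x^*$ is nondegenerate for $\vartheta'$.

Choose continuous $\beta_j\to\beta'$ a.e. with $\|\beta_j-\beta\|_\infty\le\|\beta'-\beta\|_\infty$. By Lemma 4.5, $(\nu',\beta_j)\in\mathcal G$ for large $j$. These parameters are within $O(\epsilon)$ of $\vartheta$. ∎

*Proof of Proposition 4.2.* The set $\mathcal G$ is open by Lemma 4.5, and dense by Lemmas 4.4 and 4.7. Let $\vartheta\in\mathcal G$, and let $w^*$ belong to a minimizer. By Lemmas 4.5 and 4.6, only strong regularity remains to be shown. We use an auxiliary problem in the manner of [14, 13].

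For $w$ near $w^*$ and small $\delta$, the constraint in (4.2) is inactive outside $\Sigma$. The two linear differential equations determine $y$ and $p$ as bounded affine functions of $(u,\mu,\delta)$. We eliminate them, substitute $v=T(u-u^*)$, and apply $(T^*)^{-1}$ to the gradient equation. Then (4.2) becomes

$$\mathcal Hv+\mu-\mu^*=r_1,\qquad0\le\mu\perp g(x^*)+v-r_2\le0\ \text{ on }\Sigma,\qquad\mu=0\ \text{ on }\Gamma\setminus\Sigma. \tag{4.9}$$

Here $\delta\mapsto(r_1,r_2)$ is linear and bounded from $Z$ to $L^\infty(\Gamma)^2$. The self-adjoint operator $\mathcal H$ is given by $(\mathcal Hv,v)_\Gamma=\mathcal L_{xx}(w^*)(\hat x,\hat x)$ with $\hat u=T^{-1}v$. By Lemma 4.6 and (A6), $\mathcal H=h+\mathcal K$, where $h$ is a bounded function with positive lower bound and $\mathcal K:L^2(\Gamma)\to L^\infty(\Gamma)$ is compact.

For some $t>0$, $\mathcal H$ is coercive on the functions which vanish on $\Sigma_+=\{\mu^*>t\}$. Otherwise there would be $t_j\to0$ and corresponding unit vectors $v_j\rightharpoonup v$ with $\limsup(\mathcal Hv_j,v_j)_\Gamma\le0$. Then $\mu^*v=0$, and (4.5) forces $v=0$. This contradicts the lower bound on $h$.

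On $\Sigma_+$, replace the complementarity condition by the equation $v=r_2$, leaving the sign of $\mu$ free. The result is a strongly monotone variational inequality for $v-r_2$ over a fixed closed convex set. Its unique solution is Lipschitz continuous in $(r_1,r_2)$ in the $L^2$ norm. With $\tilde v=h^{-1}(\mu^*+r_1-\mathcal Kv)$, it satisfies

$$v=r_2\ \text{ on }\Sigma_+,\qquad v=\min\{r_2-g(x^*),\tilde v\}\ \text{ on }\Sigma\setminus\Sigma_+,\qquad v=\tilde v\ \text{ on }\Gamma\setminus\Sigma.$$

So $v$ and $\mu$ are also Lipschitz continuous in $L^\infty(\Gamma)$, and they equal $0$ and $\mu^*$ for $\delta=0$. Finally, $\|\mu-\mu^*\|_\infty<t$ implies $\mu>0$ on $\Sigma_+$. Hence the auxiliary system and (4.9) have the same solutions near $(0,\mu^*)$. ∎

We now use the convergence theorem for Newton's method, see [2] and [12, Chapter 6]. It states the following. If $F'$ is locally Lipschitz and (4.1) is strongly regular at $w^*$, then on a sufficiently small ball around $w^*$ the Newton step has a unique solution in that ball, and the iterates converge quadratically. Together with Proposition 4.2, this proves the result of this section.

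**Theorem 4.8.** *Let $N=2$ and $s=1$, and assume (A1), (A2), (A6) and (A7). There is an open and dense subset $\mathcal G$ of a ball around $0$ in $\mathbb R\times C(\Gamma)$ with the following property. For $\vartheta\in\mathcal G$, every global minimizer of $(\mathrm P_\vartheta)$ avoids the phase points and determines a unique solution $w^*\in W$ of (4.1). There are $r,C>0$ with $Cr<1$ such that, for every starting point with $\|w^0-w^*\|_W<r$, the SQP iterates exist, are unique in this ball, and satisfy*

$$\|w^{k+1}-w^*\|_W\le C\|w^k-w^*\|_W^2.$$

## 5. A THREE-DIMENSIONAL EXAMPLE

Lemma 4.4 used that $1/(r\log(1/r))$ is not integrable on a curve. On a surface it is even square integrable, and we now show that this changes the conclusion.

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain with connected boundary which coincides with $\{\xi_3>0\}$ in the ball $\{|\xi|<3\}$. Let $A=-\Delta+c$ satisfy (A1), with $c=0$ in this ball. The kernel $G$ is positive. By reflection, $G(\xi,\zeta)-(2\pi|\xi-\zeta|)^{-1}$ is smooth on the flat part of $\Gamma$.

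Let $\gamma\in C^\infty(\Gamma)$ equal $|\xi|^2$ on the flat disc $B_2$ and be positive away from $0$. We require

$$c_0:=\int_{\Gamma\setminus B_2}G(0,\cdot)\sqrt\gamma\,ds-\int_{B_2}G(0,\cdot)\sqrt\gamma\,ds>0. \tag{5.1}$$

This holds with a sufficiently small disc in place of $B_2$, so it can be arranged by rescaling. Put $U=1+\max\sqrt\gamma$. Choose $u_d\in C^\infty(\Gamma)$ with $u_d=-(2U+1)$ on $B_1$ and $u_d=2U+1$ outside $B_2$. The example is

$$\begin{aligned}&\text{Minimize }\ \tfrac12\|u-u_d\|_{L^2(\Gamma)}^2+\int_\Gamma\Big(\frac\nu2u^2+\beta u\Big)ds\\&\text{subject to }\ Ay=0\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ and }\ u^2+\varepsilon y\le\gamma\ \text{ on }\Gamma.\end{aligned} \tag{5.2}$$

**Theorem 5.1.** *There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, $|\nu|\le\frac12$ and $\beta\in L^\infty(\Gamma)$ with $\|\beta\|_\infty\le1$.*

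*(i) Problem (5.2) has a unique minimizer $x^*$, and it satisfies (A5). Its contact set is a single point. It has no multiplier in $L^q(\Gamma)$ for any $q>1$.*

*(ii) For every small $t>0$ there is $u^0$ with $\|u^0-u^*\|_\infty=t$ such that, for all $y^0$, $p^0$ and $0\le\mu^0\in L^1(\Gamma)$, every solution $u^1\in L^\infty(\Gamma)$ of $(\mathrm{QP}_0)$ satisfies $\|u^1-u^*\|_\infty\ge t/8$.*

*(iii) For $\nu=0$ and $\beta=0$, Assumptions (A1)–(A7) hold.*

In this section, $C$ is independent of $\varepsilon,\nu,\beta$. Admissible controls satisfy $\|u\|_\infty^2\le\max\gamma+C\varepsilon\|u\|_\infty$, so $\|u\|_\infty\le U$ for small $\varepsilon$. With $\Theta=\gamma-\varepsilon y$, the constraint reads $|u|\le\sqrt\Theta$.

**Lemma 5.2.** *Let $\varepsilon$ be small, and let $(y,u)$ be admissible with $u=-\sqrt\Theta$ on $B_1$. Then $\Theta$ has at most one zero, any zero lies in $B_{1/4}$, and $V=\varepsilon/\sqrt\Theta$ satisfies $\|V\|_{L^2(\Gamma)}\le C\sqrt\varepsilon$.*

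*Proof.* Let $\xi_0$ minimize $\Theta$ on $\Gamma$. Since $\Theta=\gamma+O(\varepsilon)$, we have $\Theta(\xi_0)+|\xi_0|^2\le C\varepsilon$. Put

$$e_0=\varepsilon^{-1}\sqrt{\Theta(\xi_0)}\le C\varepsilon^{-1/2},\qquad z=\varepsilon^{-2}\Theta-e_0^2,\qquad e=\sqrt{z+e_0^2}-e_0.$$

Then $z\ge0$, $z(\xi_0)=0$ and $\max\{0,\sqrt z-e_0\}\le e\le\sqrt z$. On $B_1$ we have $u=-\varepsilon(e+e_0)$. Therefore (2.4) holds with $C_0=1$, with the kernel $(2\pi|\xi-\zeta|)^{-1}$, and with

$$H=\varepsilon^{-2}|\xi|^2+O(\varepsilon^{-1})\quad\text{in }C^3(\overline B_{3/4}).$$

Lemma 2.3 applies with $D=C/\varepsilon$.

For $t\ge0$, set $r=\frac14\exp(-t)$ and write $\frac12M(\xi_0,r)=\lambda(t)I+E(t)$ with $E$ trace free. Then $\lambda(0)=\varepsilon^{-2}+O(\varepsilon^{-1})$ and $E(0)=O(\varepsilon^{-1})$. Let $\langle\cdot\rangle$ denote the mean over unit vectors $\theta\in\mathbb R^2$. Differentiating the definition of $M$ gives

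$$\frac{dM}{dt}=\Big\langle(3\theta\theta^\top-I)\,\frac{e(\xi_0+r\theta)}r\Big\rangle. \tag{5.3}$$

For a small $\alpha>0$, consider the conditions

$$\lambda>\tfrac12\varepsilon^{-2},\qquad|E|<\alpha\lambda,\qquad e_0<\alpha^2r\sqrt\lambda. \tag{5.4}$$

They hold at $t=0$ if $\varepsilon$ is small in terms of $\alpha$. Let $[0,t_1)$ be the maximal interval on which they hold. On this interval $\kappa\le C\sqrt\lambda\le C\varepsilon\lambda$. So (2.5) gives $z(\xi_0+r\theta)\ge\lambda r^2/2$ and

$$\frac{e(\xi_0+r\theta)}r=\sqrt\lambda\,\Big(1+\frac{\theta^\top E\theta}{2\lambda}+O(\alpha^2+\varepsilon)\Big).$$

Insert this into (5.3), and use $\langle\theta\theta^\top\rangle=\frac12I$, $\langle\theta^\top E\theta\rangle=0$ and $\langle(\theta^\top E\theta)\theta\theta^\top\rangle=\frac14E$. We obtain

$$\dot\lambda=\sqrt\lambda\,\Big(\frac14+O(\alpha^2+\varepsilon)\Big),\qquad\dot E=\sqrt\lambda\,\Big(\frac3{16}\frac E\lambda+O(\alpha^2+\varepsilon)\Big).$$

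Since $\frac3{16}<\frac15<\frac14$, we can fix $\alpha$, and then take $\varepsilon$ small, so that $\dot\lambda\ge\sqrt\lambda/5$ and $|\dot E|\le\alpha\sqrt\lambda/5$. Then $\lambda$ and $\alpha\lambda-|E|$ are nondecreasing, and

$$\sqrt{\lambda(t)}\ge\frac1{2\varepsilon}+\frac t{10}\quad\text{on }[0,t_1).$$

Thus only the third condition in (5.4) can fail at a finite $t_1$. If $e_0=0$, then $t_1=\infty$, and $\xi_0$ is the only zero of $\Theta$ in $B_{1/4}(\xi_0)$. Outside this disc, $\Theta\ge1/C$.

Finally, $V^2=1/(z+e_0^2)$. We integrate over the complement of $B_{1/4}(\xi_0)$, over the annulus corresponding to $[0,t_1)$, and over the remaining disc:

$$\int_\Gamma V^2\,ds\le C\varepsilon^2+4\pi\int_0^{t_1}\frac{dt}{\lambda(t)}+\frac{\pi}{\alpha^4\lambda(t_1)}\le C\varepsilon.$$

The third term is absent if $t_1=\infty$. ∎

*Proof of Theorem 5.1.* (i) The problem is strongly convex. A small negative constant control is strictly feasible, because $S1>0$. This gives existence, uniqueness and (A5).

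On $B_1$, the derivative $(1+\nu)u-u_d+\beta$ of the integrand is at least $U/2$ for $|u|\le U$. Lowering $u$ lowers $y$, and hence increases $\Theta$ everywhere. Optimality therefore forces $u^*=-\sqrt\Theta$ on $B_1$, and Lemma 5.2 applies.

Suppose that $\mu\in L^q(\Gamma)$ is a multiplier, where we may assume $1<q\le4/3$. Put $\tilde\mu=\varepsilon\mu$. System (3.6) gives

$$p=-S\tilde\mu,\qquad(1+\nu)u^*-u_d+\beta-p+2u^*\mu=0\quad\text{on }\Gamma. \tag{5.5}$$

Where $\mu>0$, we have $|u^*|=\sqrt\Theta$. Hence

$$\tilde\mu=V_1(1+S\tilde\mu)\quad\text{with}\quad0\le V_1\le CV. \tag{5.6}$$

By the Hardy–Littlewood–Sobolev inequality [18, Chapter V], $S$ maps $L^q(\Gamma)$ to $L^{2q/(2-q)}(\Gamma)$. Thus $V_2S$ has norm at most $C_q\|V_2\|_{L^2}$ on $L^q(\Gamma)$ for every $V_2\in L^2(\Gamma)$.

Following Brezis and Kato [6], write $V_1=V_2+V_3$, where $V_3$ is bounded and $V_2S$ is a strict contraction on both $L^q$ and $L^{4/3}$. Since $S\tilde\mu\in L^2$, we have

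$$(I-V_2S)\tilde\mu=V_1+V_3S\tilde\mu\in L^{4/3}(\Gamma).$$

The Neumann series gives $\tilde\mu\in L^{4/3}(\Gamma)$. On this space $V_1S$ has norm at most $C\sqrt\varepsilon$. So (5.6) yields

$$\|p\|_{L^4(\Gamma)}\le C\|\tilde\mu\|_{L^{4/3}(\Gamma)}\le C\sqrt\varepsilon,$$

with constants independent of $q$.

By (5.5) and (3.6c), $u^*$ is the projection of $(u_d-\beta+p)/(1+\nu)$ onto $[-\sqrt\Theta,\sqrt\Theta]$. Consequently,

$$u^*\ge\sqrt\gamma-C\sqrt\varepsilon-2|p|\ \text{ on }\Gamma\setminus B_2,\qquad u^*\ge-\sqrt\gamma-C\sqrt\varepsilon\ \text{ on }B_2.$$

Since $G(0,\cdot)\in L^{4/3}(\Gamma)$, (5.1) gives $y^*(0)\ge c_0-C\sqrt\varepsilon>0$. This contradicts $-\varepsilon y^*(0)=\Theta(0)\ge0$. So no such multiplier exists.

If the contact set $\{\Theta=0\}$ were empty, Lemma 3.2 would give a multiplier with $\mu\le C(1+|p|)\in L^{4/3}(\Gamma)$. Hence the contact set is a single point $\xi_0\in B_{1/4}$.

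(ii) Up to a constant, $(\mathrm{QP}_0)$ is the convex problem of minimizing the cost of (5.2) plus $\int_\Gamma\mu^0(u-u^0)^2\,ds$, subject to

$$2u^0u-(u^0)^2\le\gamma-\varepsilon Su. \tag{5.7}$$

Divide $B_1$ by a line through $\xi_0$. Put $u^0=u^*-t/2$ on the first part, $u^0=u^*-t$ on the second part, and $u^0=u^*$ outside $B_1$.

Suppose that $\|u^1-u^*\|_\infty<t/8$. Then $u^1>u^0$ on $B_1$, and the derivative of the integrand at $u^1$ is positive there for small $t$. If (5.7) were strict on a subset of $B_1$ of positive measure, we could lower $u^1$ slightly on a part of this subset. This would preserve feasibility and reduce the objective. So (5.7) is an equality a.e. on $B_1$, and $(u^0)^2-2u^0u^1$ is continuous there.

Now $u^*(\xi)\to0$ as $\xi\to\xi_0$. Approaching $\xi_0$ from the first part shows that the value of this continuous function at $\xi_0$ is at most $3t^2/8$. Approaching from the second part shows that it is at least $3t^2/4$. This is a contradiction.

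(iii) Only the inactivity required in (A7) remains to be shown. By Theorem 3.4 there is a multiplier $\mu\in L^1(\Gamma)$. Locally on $\Gamma\setminus\{\xi_0\}$ it is bounded by a multiple of $1+|p|$. Local bootstrapping in $p=-\varepsilon S\mu$ shows that $p$ is continuous on this connected set. By the projection formula, so is $u^*$.

If $|u^*|=\sqrt\Theta$ almost everywhere, then $u^*$ has no zero on $\Gamma\setminus\{\xi_0\}$, so it is negative throughout. Then $y^*<0$ and $\Theta>0$ on $\Gamma$, contrary to (i). ∎

Part (ii) excludes every local superlinear estimate for the control in $L^\infty$. It makes no claim about weaker norms or about special starting points.

**Remark 5.3.** Theorem 3.4 fails for distributed control. Pose (5.2) in a large ball $\Omega\subset\mathbb R^N$ centered at $0$, $N\in\{2,3\}$, with $-\Delta y=u$, $y|_\Gamma=0$, $\gamma=|\xi|^2$ and $\nu=\beta=0$. Let $S$ and $G$ now denote the Dirichlet solution operator and its kernel. Then (A5) and the analogue of (5.1) hold, and again $u^*=-\sqrt\Theta$ on $B_1$.

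This function is bounded in $C^{0,1/2}$, so $y^*$ is bounded in $C^2(\overline B_{1/2})$ uniformly in $\varepsilon$. For small $\varepsilon$ it follows that $\Theta\ge|\xi-\xi_0|^2/C$, where $\xi_0$ minimizes $\Theta$. Hence $\|V\|_{L^1}+\|SV\|_\infty\le C\varepsilon$.

If there were a multiplier in $L^1(\Omega)$, integrating (5.6) would give $\|\tilde\mu\|_{L^1}\le C\varepsilon$, and so $\|p\|_{L^2}\le C\varepsilon$. As $G(0,\cdot)\in L^2(\Omega)$, we would reach the same contradiction $y^*(0)>0$.

## APPENDIX A. PROOF OF LEMMA 3.3

We may assume $K\ne\emptyset$. Let $\varrho=\operatorname{dist}(\cdot,K)$ in the coordinates of $B$. By means of the regularized distance [18, Chapter VI], choose a function $L$, smooth outside $K$, with

$$|L-\log(1/\varrho)|\le C,\qquad|\nabla L|\le C/\varrho,\qquad|\nabla^2L|\le C/\varrho^2.$$

Let $\Phi:\mathbb R\to[0,1]$ be smooth, with $\Phi=0$ on $(-\infty,1]$ and $\Phi=1$ on $[2,\infty)$. For large $k$ we use the classical logarithmic cut-off

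$$\eta_k=\Phi(L/k),$$

extended by $1$ on $K$ and by $0$ outside $B$. These functions are smooth, and their supports shrink to $K$. Since $|K|=0$, we have $\|\eta_k\|_{L^1}\to0$. By (2.2), $\Lambda\eta_k\to0$ locally uniformly outside $K$.

It remains to bound $\sqrt{z(\xi)}\,|\Lambda\eta_k(\xi)|$ at points $\xi$ where $r:=\varrho(\xi)$ is positive and small. Let $\xi_0\in K$ be a nearest point to $\xi$, and put $\kappa=\kappa(\xi_0,r)$. By (2.10),

$$\sqrt{z(\xi)}\le C\kappa r,\qquad1\le\kappa\le CL(\xi).$$

It therefore suffices to prove, uniformly in $k$, that

$$|\Lambda\eta_k(\xi)|\le\frac C{\kappa r}. \tag{A.1}$$

We have $|\Phi(t)-\Phi(t')|\le C|t-t'|/t$ for all $t>0$ and $t'\in\mathbb R$. Moreover, the derivatives of $\eta_k$ vanish where $L>2k$. Hence

$$|\eta_k(\zeta)-\eta_k(\xi)|\le\frac C\kappa|L(\zeta)-L(\xi)|,\qquad\sup_{B_{r/2}(\xi)}\big(|\nabla\eta_k|+r|\nabla^2\eta_k|\big)\le\frac C{\kappa r}. \tag{A.2}$$

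Apply (2.2) with the radius $r/2$. The local terms are at most $C/(\kappa r)$, and so is the integral over $\{|\zeta-\xi|\ge\kappa r/8\}$. In particular, (A.1) holds if $\kappa$ is below any fixed bound. We may thus assume that $\kappa$ is large.

For $j\ge2$ with $2^j\le\kappa$, put $R=2^jr$, and let $I_j$ be the mean of $|\eta_k-\eta_k(\xi)|$ over $B_{R/2}(\xi_0)$. This ball contains the annulus $\{R/8\le|\zeta-\xi|<R/4\}$. So the rest of the integral in (2.2) is at most $C\sum_j(2^jr)^{-1}I_j$, and (A.1) follows once we show

$$I_j\le Cj/\kappa. \tag{A.3}$$

We first prove that $K\cap B_R(\xi_0)$ is close to a hyperplane. Note that $2R\le Cr\log(1/r)\le1/4$. Put $M_0=M(\xi_0,2R)$. By (2.6), $|\kappa(\xi_0,2R)-\kappa|\le C\log(2\kappa)\le\kappa/2$. As $\kappa$ is large, this gives

$$\kappa^2/8\le|M_0|\le3\kappa^2.$$

Let $\xi_1\in K\cap B_R(\xi_0)$, and put $M_1=M(\xi_1,R)$ and $\kappa_1=\kappa(\xi_1,R)$. Apply (2.5) at both $\xi_0$ and $\xi_1$. It shows that the polynomial

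$$\zeta\mapsto\tfrac12(\zeta-\xi_0)^\top M_0(\zeta-\xi_0)-\tfrac12(\zeta-\xi_1)^\top M_1(\zeta-\xi_1)$$

is bounded by $C(\kappa+\kappa_1)R^2$ on $B_R(\xi_1)$. Its Hessian and its gradient at $\xi_1$ therefore satisfy

$$|M_0-M_1|\le C(\kappa+\kappa_1),\qquad|M_0(\xi_1-\xi_0)|\le C(\kappa+\kappa_1)R.$$

The first inequality gives $\kappa_1^2\le C\kappa^2+C\kappa_1$, so $\kappa_1\le C\kappa$. Let $\Pi$ be the hyperplane through $\xi_0$ orthogonal to an eigenvector of $M_0$ whose eigenvalue has the largest modulus. (For $N=2$, $\Pi=\{\xi_0\}$.) The second inequality then gives

$$\operatorname{dist}(\xi_1,\Pi)\le C_2R/\kappa\quad\text{for all }\xi_1\in K\cap B_R(\xi_0). \tag{A.4}$$

Now let $\zeta\in B_{R/2}(\xi_0)$ and $t=\operatorname{dist}(\zeta,\Pi)$. The points with $t\le2C_2R/\kappa$ fill a fraction at most $C/\kappa$ of this ball. They contribute at most $C/\kappa$ to $I_j$.

For any other $\zeta$, a nearest point of $K$ lies in $B_R(\xi_0)$. So (A.4) gives $t/2\le\varrho(\zeta)\le R$, and hence

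$$|L(\zeta)-L(\xi)|\le Cj+\log(R/t).$$

The mean of $\log(R/t)$ over $B_{R/2}(\xi_0)$ is bounded by a constant depending only on $N$. The first estimate in (A.2) now yields (A.3). ∎
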